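# MINIMAX ESTIMATION OF PRODUCT-SPHERICAL SHAPE DISSIMILARITY FROM NOISY TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The product-spherical shape dissimilarity (PSSD) is defined for smooth trajectories but computed from $K$ noisy observations of each. We determine how accurately its cosine can be estimated. We consider data in spherical caps of radius below $\pi/4$ and non-degenerate $\beta$-Hölder trajectories with $\beta\le1$. The noise has mixing coefficients bounded by a nonincreasing summable sequence $a$, and its law may change arbitrarily over time. On spheres of dimension at least two, including the Hilbert sphere, the minimax error has exact order $K^{-1/2}+(b_K/K)^\beta$, where $b_K$ is the first lag $b$ with $a(b)\le(b/K)^\beta$. The lower bound is caused by curvature: on products of circles, the value on the sampling grid can be estimated as if the smoothness were $2\beta$. A new smoother attains the minimax rate with dimension-free constants. For $\beta<1$, local linear Fréchet smoothing with a compactly supported kernel misses this rate for every deterministic bandwidth with $h\to0$ and $Kh\to\infty$.

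## 1 INTRODUCTION

Compositions, distributions and joint angles that evolve over time can be represented as curves on products of spheres. Anonymous (2027) compares such curves through the PSSD, which discards location and scale. In that work, each curve is recovered by local linear Fréchet regression (Petersen & Müller, 2019) and the dissimilarity is evaluated on the fitted curves. The fit is shown to be uniformly consistent under geometric mixing. No rate is given, and it is left open whether another procedure could compare shapes more accurately.

Earlier theory suggests that spheres should behave like Euclidean space. Schötz (2022) obtains Euclidean rates for curve recovery when the noise density varies smoothly; see also Chen & Müller (2022). Chang & Hu (2026) show that curvature can change leading risk constants where minimax rates are Euclidean. For Euclidean functionals, differencing reduces the bias to order $K^{-2\beta}$ (Wang et al., 2008), and linearizing around a lagged pilot gives root-$K$ estimators of integrated functions of regularly varying moments (Mies, 2023).

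These results do not cover the following effect. A local Fréchet mean weights the trend by the Hessian of the squared distance. On a sphere, this Hessian depends on the spread of the noise. If the spread changes at every step, the local mean Hessian cannot be estimated consistently, and its interaction with the trend leaves a first-order bias. We find exactly how much of this bias is unavoidable.

**Contributions.** Under the assumptions summarized in Section 2:

- We prove a lower bound for all estimators on spheres of dimension at least two, for every nonincreasing summable mixing envelope.
- We construct a smoother whose plug-in PSSD attains this bound in finite and infinite dimensions.
- We show that the rate is not Euclidean. With independent noise, root-$K$ estimation of the grid value requires $\beta\ge1/2$ on spheres, while $\beta\ge1/4$ suffices on circles.
- We prove that, for $\beta<1$, the existing smoother with a compactly supported kernel and deterministic bandwidth has worst-case error at least of order $K^{-\beta/(\beta+1)}$, which is strictly worse.

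## 2 Preliminary on Shape Dissimilarity and the Flat Case

Let $\mathcal S$ be the unit sphere of a separable Hilbert space $\mathcal H$, with $d=\dim\mathcal S\in\{1,2,\dots,\infty\}$. We work on $\mathcal S^L\subset\mathcal H^L$, with ambient norm $|\cdot|$, and apply geometric operations componentwise. Fix a reference point $\mu$. Let $U_\rho$ be the product of the closed caps of radius $\rho$ around its components.

For a trajectory $x$ with Fréchet center $m_x$, let $V_x(u)$ be the geodesic parallel transport of $\mathrm{Log}_{m_x}x(u)$ to $\mu$. Write $\|\cdot\|$ for the norm of $L^2([0,1],\mathcal H^L)$.

**Definition 1.** *The PSSD $D(x,y)$ is the $L^2$ angle between $V_x$ and $V_y$. It is $0$ if both vanish and $\pi/2$ if exactly one does. Put $T(x,y)=\cos D(x,y)$.*

This is Definition 3 of Anonymous (2027). The operator used there is $V_x\otimes\mu-\mu\otimes V_x$ in each component, which only doubles inner products.

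We observe $Y_k,Z_k$ with Fréchet means $f_k=f(u_k)$ and $g_k=g(u_k)$, where $u_k=k/K$. Sequences are identified with step functions on the intervals $(u_{k-1},u_k]$, and $f_K,g_K$ denote the step versions of $f,g$. There are two natural targets: the *continuous value* $T(f,g)$, and the *grid value* $T(f_K,g_K)$ that noiseless data would give.

The model $\mathcal P_K$ is specified by Assumptions B1–B3 in Appendix B. In brief:

- The data lie in $U_\rho$ with $\rho<\pi/4$, and $f,g$ are $\beta$-Hölder with constant $M$.
- The $\alpha$-mixing coefficients are bounded by a nonincreasing summable sequence $a$.
- Both shapes have size at least $\sigma>0$.

Nothing further is assumed about the noise laws. Define

$$b_K(\beta)=\min\{b\ge1:\ a(b)\le(b/K)^\beta\},\qquad r_K(\beta)=K^{-1/2}+\{b_K(\beta)/K\}^\beta .$$

The flat case serves as a benchmark. It follows from a differencing argument of the usual kind, given in Appendix D.

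**Proposition 1.** *Let $d=1$. Under Assumptions B1–B3, some estimator of the grid value has mean absolute error at most $Cr_K(2\beta)$, uniformly over $\mathcal P_K$.*

## 3 Minimax Rate on Product Spheres

### 3.1 Lower Bound

Proposition 1 fails once the sphere is curved. The proof of the next result is in Appendix D.

**Theorem 1.** *Let $d\ge2$ and $\sigma\le\min\{\rho/8,M/(8\pi)\}$. There is $c>0$ such that, for all large $K$ and for either target $T$,*

$$\inf_{\widehat T}\ \sup_{\mathcal P_K}\ \mathbb E|\widehat T-T|\ \ge\ c\,r_K(\beta).$$

The construction pairs two noise types with two rare contaminations. Swapping the pairing leaves the averaged law of the data exactly unchanged. The two types have different Hessians, however, so the swap changes the average displacement of the Fréchet mean. Coupling two perturbations in this way follows the approach of Robins et al. (2009).

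### 3.2 An Optimal Smoother

Let $H(p,y)$ be the Riemannian Hessian of $\frac12d_{\mathcal S}^2(\cdot,y)$ at $p$, given explicitly in Appendix C. Put $\rho'=(\rho+\pi/4)/2$.

**Algorithm 1** Hessian-balanced smoothing.

**Input:** observations $Y_1,\dots,Y_K$, block length $1\le b\le K$.
**Output:** step function $\widehat f$.

1. Set $q=\lfloor\sqrt{K/b}\rfloor$ and $B=qb$. Cut the indices into $J=\lfloor K/B\rfloor$ windows of length $B$ and a remainder window $J+1$. Cut each full window into $q$ blocks of length $b$.
2. For each window $j$, let $p_j$ be the Fréchet mean of the observations in window $\max(j-2,1)$.
3. For $3\le j\le J$, let $A_i$ and $H_i$ be the averages of $\mathrm{Log}_{p_j}Y_k$ and $H(p_j,Y_k)$ over the $i$th block of window $j$. Starting from $z_{q+1}=z_{q+2}=0$, compute
$$z_i=A_i+(I-H_i)z_{i+2}\quad(i=q,\dots,1),\qquad z=q^{-1}\sum_{i=1}^q z_i .$$
4. On window $j$, set $\widehat f=\mathrm{Exp}_{p_j}(z)$ if $3\le j\le J$ and $|z|\le\rho'-\rho$. Otherwise set $\widehat f=p_j$.

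Step 3 is a stochastic Neumann series, as in Agarwal et al. (2017). Running it backward in time makes its weights predictable, a device of Deshpande et al. (2018). The weights need not converge to an inverse Hessian. We use instead that their errors telescope against a Hölder trend.

**Theorem 2.** *Let $d\ge1$ and suppose Assumptions B1–B3 hold. Apply Algorithm 1 to both samples. For either target $T$,*

$$\sup_{\mathcal P_K}\mathbb E|T(\widehat f,\widehat g)-T|\le C\{K^{-1/2}+(b/K)^\beta+a(b)\},$$

*where $C$ does not depend on $K$, $b$ or $d$. Taking $b=b_K(\beta)$ gives the rate $r_K(\beta)$.*

The smoother is thus designed to be plugged in, in the spirit of Bickel & Ritov (2003). It needs no knowledge of $\beta$ for independent noise ($b=1$) or geometric mixing ($b=\lceil C_2^{-1}\log K\rceil$). Table 1 lists the resulting rates.

Table 1: Terms to be added to $K^{-1/2}$.

| Envelope $a(r)$ | $d\ge2$: minimax rate | $d=1$: upper bound, grid value |
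|---|---|---|
| $0$ | $K^{-\beta}$ | $K^{-2\beta}$ |
| $C_1e^{-C_2r}$ | $(\log K/K)^\beta$ | $(\log K/K)^{2\beta}$ |
| $r^{-\gamma}$, $\gamma>1$ | $K^{-\beta\gamma/(\beta+\gamma)}$ | $K^{-2\beta\gamma/(2\beta+\gamma)}$ |

For $d\ge2$, root-$K$ estimation is possible in the three rows exactly when $\beta\ge1/2$, $\beta>1/2$ and $1/\beta+1/\gamma\le2$, respectively. The same rates hold for $D$ itself over $D\in[\varepsilon,\pi-\varepsilon]$, for fixed $0<\varepsilon<\pi/2$. Indeed, cosine and angle errors are comparable there, and the examples in Theorem 1 have $D$ near $\pi/2$.

## 4 Comparison with Local Fréchet Smoothing

### 4.1 A Limit for Every Bandwidth

Let $\widehat f_h,\widehat g_h$ be the local linear Fréchet fits of Anonymous (2027, equation (8)), evaluated on the grid and minimized over $U_\rho$. This restriction matters only near the two endpoints, where weights can be negative.

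**Theorem 3.** *Assume the conditions of Theorem 1 and $\beta<1$. Let the kernel be a continuous symmetric density supported on $[-1,1]$. For any deterministic bandwidths with $h\to0$ and $Kh\to\infty$, for either target $T$ and all large $K$,*

$$\sup_{\mathcal P_K}\mathbb E|T(\widehat f_h,\widehat g_h)-T|\ge cK^{-\beta/(\beta+1)}.$$

*This holds already for independent noise.*

Since $a$ is nonincreasing and summable, $ba(b)\to0$. Hence

$$b_K(\beta)=o(K^{\beta/(\beta+1)}),\tag{1}$$

and $r_K(\beta)=o(K^{-\beta/(\beta+1)})$ for $\beta<1$. Algorithm 1 is therefore strictly better for every envelope. With independent noise and $\beta=1/2$, it improves $K^{-1/3}$ to $K^{-1/2}$.

### 4.2 Smoothly Varying Noise

Assumption A4 of Anonymous (2027) requires $F(\omega,u)=\mathbb E\,d^2(\omega,\tilde f(u))$ to have a uniformly bounded second derivative in $u$, where $\tilde f(u)$ is the noisy observation at time $u$.

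**Corollary 1.** *Suppose both noisy trajectories take values in $U_\rho$, $\rho<\pi/4$, and satisfy that assumption. Suppose also that Assumption B2 holds with $a(r)=C_1e^{-C_2r}$ and that Assumption B3 holds. Then Algorithm 1 with $b=\lceil C_2^{-1}\log K\rceil$ estimates either target with error $O(K^{-1/2})$.*

## 5 Conclusion

We found the minimax rate for the cosine of the PSSD on caps of radius below $\pi/4$, showed that curvature changes this rate, and attained it with an explicit smoother. The cap condition is stronger than the diameter condition of Anonymous (2027), and our reference point is fixed. We do not determine the optimal rate for $D$ near $0$ or $\pi$, or for intermediate smoothness of the noise law.

## A Appendix Summary

Appendix B states the assumptions. Appendix C derives three auxiliary estimates. Appendix D proves the main results.

## B Assumptions

Let $\alpha_K(r)$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over all $j$, all events $A$ determined by $(Y_k,Z_k)_{k\le j}$, and all events $A'$ determined by $(Y_k,Z_k)_{k\ge j+r}$.

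**Assumption B1.** *For fixed $0<\rho<\pi/4$, $0<\beta\le1$ and $M>0$, the observations lie in $U_\rho$ and have Fréchet means $f_k,g_k$. The maps $f,g:[0,1]\to U_\rho$ satisfy $|f(u)-f(v)|,\ |g(u)-g(v)|\le M|u-v|^\beta$.*

**Assumption B2.** *$\alpha_K(r)\le a(r)$ for $r\ge1$, where $a$ is fixed, nonnegative, nonincreasing and summable.*

**Assumption B3.** *$\|V_{f_K}\|,\|V_{g_K}\|\ge\sigma$ for a fixed $\sigma>0$.*

Constants, including those in $O(\cdot)$, may depend on $\rho,\beta,M,\sigma,L$ and $a$, and on the kernel in Theorem 3. They never depend on $d$, $K$ or $b$.

## C Derivation of Auxiliary Estimates

On one sphere, put $t=\langle p,y\rangle$ and $\psi(t)=\arccos(t)/\sqrt{1-t^2}$. Let $\Pi_p$ be the projection onto $p^\perp$. Then

$$\mathrm{Log}_py=\psi(t)(y-tp),\qquad H(p,y)=t\psi(t)\Pi_p-\psi'(t)(y-tp)\otimes(y-tp).$$

Transport from $m$ to $\mu$ is $v\mapsto v-\langle\mu,v\rangle(m+\mu)/(1+\langle m,\mu\rangle)$. The function $\psi$ is analytic on $(-1,1]$. Hence these formulas have derivatives of each order bounded on the convex hull of $U_{\rho'}$, uniformly in $d$. Put $\kappa=2\rho'\cot(2\rho')>0$.

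**Lemma 1.** *Let $p,x,y\in U_{\rho'}$.*

*(a) On the tangent space at $p$, $\kappa I\le H(p,y)\le I$.*

*(b) $\mathrm{Log}_py=H(p,y)\Pi_px+\Pi_p\mathrm{Log}_xy+O(|x-p|^2)$.*

*(c) A probability measure $\nu$ on $U_\varrho$, $\varrho\le\rho'$, has a unique Fréchet mean $m$. It lies in $U_\varrho$ and satisfies $\int\mathrm{Log}_my\,d\nu=0$ and $\kappa|x-m|\le|\int\mathrm{Log}_xy\,d\nu|$.*

*Proof.* It suffices to treat one sphere. The eigenvalues in (a) are $1$ and $\theta\cot\theta$, where $\theta=d_{\mathcal S}(p,y)\le2\rho'$. For (b), expand $\mathrm{Log}_xy$ around $x=p$, apply $\Pi_p$, and use $x-p=\Pi_px+O(|x-p|^2)$.

Part (c) is standard in finite dimensions (Afsari, 2011); here is a dimension-free proof. By (a), $F=\frac12\int d_{\mathcal S}^2(\cdot,y)\,d\nu$ is $\kappa$-strongly geodesically convex on $U_{\rho'}$. It therefore has a minimizer $m$ on the complete convex set $U_\varrho$. Integrating $\langle\mathrm{grad}\,F(m),\mathrm{Log}_my\rangle\ge0$ against $\nu$ gives $\mathrm{grad}\,F(m)=0$. Strong convexity then gives the stated inequality. Finally, $\frac12\arccos^2$ is convex with derivative $-\psi$, so $F(x)\ge F(m)+\kappa(1-\langle x,m\rangle)$ on the whole sphere. □

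**Lemma 2.** *Let $x,y$ be $U_{\rho'}$-valued trajectories with $\|V_x\|,\|V_y\|\ge\sigma$. There are $\varphi,\varphi'$, bounded by $C$ and given by $C$-Lipschitz functions of $(x(u),y(u))$, such that for all $U_{\rho'}$-valued $x',y'$,*

$$T(x',y')-T(x,y)=\int\{\langle\varphi,x'-x\rangle+\langle\varphi',y'-y\rangle\}\,du+O(\|x'-x\|^2+\|y'-y\|^2).$$

*Proof.* Put $e=x'-x$ and $m=m_x$. Lemma 1(c) gives $|m_{x'}-m|\le C\|e\|$. Integrate Lemma 1(b) for the points $m,m_{x'},x'(u)$, and expand in $e$. This yields

$$m_{x'}-m=\Big(\int H(m,x(u))\,du\Big)^{-1}\int\Pi_m\,\partial_y\mathrm{Log}_my\big|_{y=x(u)}\,e(u)\,du+O(\|e\|^2).$$

The same holds for $m_{y'}-m_y$.

Each of $\int\langle V_x,V_y\rangle$, $\|V_x\|^2$ and $\|V_y\|^2$ is the integral of a function of $(m_x,m_y,x(u),y(u))$ with bounded derivatives. Taylor's formula and the last display give each an expansion of the asserted form. When $\|x'-x\|+\|y'-y\|$ is below a small constant, the two norms stay above $\sigma/2$, and the chain rule gives the claim. Otherwise the claim follows from $|T|\le1$. □

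Put $\xi_k=\mathrm{Log}_{f_k}Y_k$, a bounded vector with mean zero. Cut time into consecutive blocks of length $b$. Let $\bar\xi_i$ be the average over block $i$. Let $\mathcal G_i$ be generated by all observations through that block, with $\mathcal G_i$ trivial for $i\le0$.

**Lemma 3.** *For every index set $\mathcal I$, $\mathbb E|\sum_{k\in\mathcal I}\xi_k|^2\le C|\mathcal I|$. Moreover, let $O_i$ be $\mathcal G_{i-2}$-measurable linear maps into a Hilbert space, with uniformly bounded norms. A sum over any $n$ blocks decomposes as $\sum O_i\bar\xi_i=X+X'$, where*

$$\mathbb E|X|^2\le Cn/b,\qquad \mathbb E|X'|\le Cna(b),\qquad |X'|\le Cn.$$

*Proof.* We use the covariance inequality of Dehling & Philipp (1982). For bounded separable-Hilbert-valued variables $\zeta,\zeta'$, measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$,

$$|\mathbb E\langle\zeta,\zeta'\rangle-\langle\mathbb E\zeta,\mathbb E\zeta'\rangle|\le C\alpha\|\zeta\|_\infty\|\zeta'\|_\infty,$$

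with an absolute constant $C$. Summability of $a$ gives the first claim.

Let $\xi_i^*=\mathbb E(\bar\xi_i\mid\mathcal G_{i-2})$. The same inequality gives $\mathbb E|\xi_i^*|=\mathbb E\langle\bar\xi_i,\xi_i^*/|\xi_i^*|\rangle\le Ca(b)$, with $0/0=0$. Take $X'=\sum O_i\xi_i^*$. The terms $O_i(\bar\xi_i-\xi_i^*)$ have second moments at most $C/b$, and terms whose indices have equal parity are orthogonal. □

## D Proofs of main results

Throughout, $\omega=(b/K)^\beta$.

**Proof of Proposition 1.** In angular coordinates, Fréchet means are expectations and $V_x$ is the centered trajectory. The grid value is thus a correlation. It is determined by the two means, which sample means estimate with error $O(K^{-1/2})$, and by the grid averages of $\langle f,g\rangle$, $|f|^2$ and $|g|^2$.

Take $b\le\sqrt K$ and $n=\lfloor K/b\rfloor\ge3$, and let bars denote block averages. Estimate the average of $\langle f,g\rangle$ by

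$$\frac1{2(n-2)}\sum_{i=3}^n\{\langle\bar Y_{i-2},\bar Z_i\rangle+\langle\bar Z_{i-2},\bar Y_i\rangle\}.$$

We have

$$\langle\bar Y_{i-2},\bar Z_i\rangle=\langle\bar f_{i-2},\bar g_i\rangle+\langle\bar Y_{i-2}-\bar f_{i-2},\bar g_i\rangle+\langle\bar Y_{i-2},\bar Z_i-\bar g_i\rangle.$$

By Lemma 3, the last two terms and their symmetric counterparts contribute $O(K^{-1/2}+a(b))$ in mean. Also,

$$\langle\bar f_{i-2},\bar g_i\rangle+\langle\bar g_{i-2},\bar f_i\rangle=\langle\bar f_i,\bar g_i\rangle+\langle\bar f_{i-2},\bar g_{i-2}\rangle+O(\omega^2),$$

and $\langle\bar f_i,\bar g_i\rangle$ is within $O(\omega^2)$ of the block average of $\langle f_k,g_k\rangle$. End effects cost $O(b/K)=O(K^{-1/2})$. The other two averages are treated identically.

Form the correlation and clip it to $[-1,1]$, returning $0$ if an estimated variance is nonpositive. By Assumption B3, the error is $O(K^{-1/2}+\omega^2+a(b))$. Choose $b=\min\{b_K(2\beta),\lfloor\sqrt K\rfloor\}$ and use $a(b)\le C/b$. □

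**A family used in both lower bounds.** Keep all components except the first at their reference values, without noise. In the first component choose orthonormal $\mu,e_1,e_2$, and put $\Gamma(t)=\mu\cos t+e_1\sin t$. Set

$$\lambda=\min\{\rho/4,M/(4\pi)\},\qquad s=\rho/2,\qquad t_0(u)=\lambda\cos2\pi u.$$

Unless stated otherwise, $g(u)=\Gamma(\lambda\sin2\pi u)$, $Z_k=g_k$ and $f=\Gamma(t_0+\delta)$. On this great circle $T$ is the correlation of the angles, so for small $\delta$,

$$T=\frac2\lambda\int_0^1\delta(u)\sin(2\pi u)\,du+O(\|\delta\|_\infty^2).\tag{2}$$

For the grid value, the integral is replaced by the grid average. The Hölder condition and Assumption B3 hold if $\|\delta\|_\infty$ is small and the Hölder constant of $\delta$ is at most $M/2$.

*Transverse noise* at $x=\Gamma(t)$ means the point $x\cos s\pm e_2\sin s$, with a fair sign. Its Hessian at $x$ in the direction $\Gamma'(t)$ is $\chi_1=s\cot s<1$. An observation equal to $x$ has Hessian $\chi_0=1$.

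**Proof of Theorem 1.** We prove the two terms of the rate separately.

*Part I: the term $\omega$.* Take $b=b_K(\beta)$, which is $o(K)$ by (1). Put $\eta=c_0\omega$ for a small constant $c_0\le1/6$.

To the $j$th full block associate the interval $[((j-1)b+\frac12)/K,\ (jb+\frac12)/K]$. On it let $w$ be the tent function with value $0$ at the ends and $1$ at the midpoint. Put $w=0$ elsewhere and $v(u)=w(u)\sin2\pi u$.

Give each block parameters $\tau\in\{0,1\}$ and $\zeta\in\{-1,1\}$. Blocks are independent, with laws

$$(1-\eta)Q_\tau+\eta P_\zeta.\tag{3}$$

The three kinds of block law are as follows.

- Under $Q_0$, $Y_k=\Gamma(t_0(u_k))$ throughout the block.
- Under $Q_1$, the observations are independent transverse noise at these points.
- Under $P_\zeta$, $Y_k=\Gamma(t_0(u_k)+\zeta sv(u_k))$ throughout the block.

Outside the full blocks, set $Y_k=\Gamma(t_0(u_k))$. All observations lie in $U_\rho$.

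We first check Assumption B2. For $r\ge b$, $\alpha_K(r)=0$. For $r<b$, at most one block meets both the past and the future. Replacing its law by the product law $Q_\tau$ changes the joint law by at most $\eta$ in total variation and makes past and future independent. By minimality of $b$,

$$\alpha_K(r)\le3\eta\le\{(b-1)/K\}^\beta<a(b-1)\le a(r).$$

Next we compute the trend. Put $G_0(\delta)=\delta$ and $G_1(\delta)=\frac{d}{d\delta}\frac12\arccos^2(\cos s\cos\delta)$. Then $G_\tau(0)=0$, $G_\tau'(0)=\chi_\tau$, and $G_\tau'\in[\kappa,1]$ on $[-s,s]$. Define $\delta(u)$ by

$$(1-\eta)G_\tau(\delta(u))+\eta\delta(u)=\eta\zeta sv(u),$$

using the parameters of the block whose interval contains $u$, and set $\delta=0$ outside these intervals. At $\Gamma(t_0(u_k)+\delta(u_k))$, this equation makes the gradient of the Fréchet function vanish along the circle. Its other components vanish by symmetry. By Lemma 1(c), this point is the Fréchet mean of $Y_k$. Moreover,

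$$\delta(u)=\eta\zeta sv(u)/\chi_\tau+O(\eta^2).\tag{4}$$

The function $\delta$ vanishes at the ends of each interval. It is bounded by $C\eta$ and has Lipschitz constant at most $C\eta K/b$. Its Hölder constant is therefore at most $C\eta(K/b)^\beta=Cc_0$. For small $c_0$, all these laws belong to $\mathcal P_K$.

Consider two priors. In both, the $\tau$'s are independent fair bits. Under the first, $\zeta=(-1)^\tau$ in each block; under the second, $\zeta=-(-1)^\tau$. Averaging (3) gives, in both cases, independent blocks with law

$$\tfrac{1-\eta}2(Q_0+Q_1)+\tfrac\eta2(P_1+P_{-1}).$$

Every bounded estimator thus has the same expectation under the two priors, and we may assume $|\widehat T|\le1$. By (2) and (4), the prior means of the target are

$$\pm\frac{\eta s}{\lambda}\Big(1-\frac1{\chi_1}\Big)\int_0^1w(u)\sin^2(2\pi u)\,du+O(\eta^2).$$

The tent has mean at least $1/2$ on each block, both continuously and on the grid. Since $b/K\to0$, the integral and its grid version are at least $1/4-o(1)$. The prior means therefore differ by at least $c\eta$, and the maximal risk is at least $c\eta/2$.

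*Part II: the term $K^{-1/2}$.* Let the $Y_k\in\{\Gamma(-\rho),\Gamma(\rho)\}$ be independent, with mean angle $t_0(u_k)+\vartheta\sin2\pi u_k$. Compare $\vartheta=0$ with $\vartheta=\rho/(2\sqrt K)$. The chi-square divergence per observation is at most $2\vartheta^2/\rho^2$. The joint divergence is therefore at most $e^{1/2}-1$, and the total variation distance is below $1/2$. By (2), the targets differ by at least $cK^{-1/2}$, so the two-point bound applies.

The two parts together prove the theorem. □

**Proof of Theorem 2.** Put $R=K^{-1/2}+\omega+a(b)$. From $\frac12\sqrt{K/b}\le q\le\sqrt{K/b}$ we obtain

$$B^{-1}\le2K^{-1/2},\qquad (B/K)^{2\beta}\le\omega,\qquad q^{-2}\le4\omega,\qquad B/K\le q^{-1}.\tag{5}$$

*Part I: the pilots.* Let $\Delta_j$ be the maximum of $|p_j-f_k|$ over window $j$. Apply Lemma 1(c) to the empirical measure of the pilot window, with $x$ equal to any $f_k$ in that window. This bounds $\Delta_j$ by a constant times the norm of that window's average of $\xi_k$, plus $C(B/K)^\beta$. Lemma 3 and (5) give

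$$\mathbb E\Delta_j^2\le CR.\tag{6}$$

*Part II: the correction.* Fix $3\le j\le J$ and write $p=p_j$, $\Delta=\Delta_j$. Number the blocks within this window. Define operators on the tangent space at $p$ by

$$W_1=W_2=I,\qquad W_{i+2}=I+W_i(I-H_i).$$

Unrolling the recursion in Algorithm 1 gives $z=q^{-1}\sum_iW_iA_i$. Since $\|I-H_i\|\le1-\kappa$, induction gives $\|W_i\|\le1/\kappa$. The operator $W_i\Pi_p$ depends only on data at least two blocks before block $i$. By construction,

$$W_iH_i=I+W_i-W_{i+2}.\tag{7}$$

Let $\delta_i$ be the block average of $\Pi_pf_k$. Then $|\delta_i|\le\Delta$ and $|\delta_i-\delta_{i-2}|\le C\omega$. Lemma 1(b) gives

$$A_i=H_i\delta_i+\Pi_p\bar\xi_i+O(\Delta^2+\omega).$$

Summation by parts in (7) leaves at most four boundary terms, each $O(\Delta)$. Hence

$$\sum_{i=1}^qW_iH_i\delta_i=\sum_{i=1}^q\delta_i+\sum_{i=3}^qW_i(\delta_i-\delta_{i-2})+O(\Delta)=\sum_{i=1}^q\delta_i+O(q\omega+\Delta).$$

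Let $f^{[j]}$ be the ambient average of $f_k$ over the window, and put $\Xi_j=q^{-1}\sum_iW_i\Pi_p\bar\xi_i$. We have $\Pi_pf^{[j]}=f^{[j]}-p+O(\Delta^2)$ and $\Delta/q\le\Delta^2+4\omega$. Therefore

$$z=f^{[j]}-p+\Xi_j+O(\Delta^2+\omega).$$

In both branches of Step 4, $\widehat f\in U_{\rho'}$ and $\widehat f=p+z+O(|z|^2)$. Consequently, on window $j$,

$$\widehat f-f^{[j]}=\Xi_j+O(\Delta_j^2+|\Xi_j|^2+\omega).\tag{8}$$

Lemma 3 with $n=q$ gives $\mathbb E|\Xi_j|^2\le C\{B^{-1}+a(b)\}\le CR$. Combining this with (5), (6) and (8), and using (6) alone on the uncorrected windows, we get

$$\mathbb E\|\widehat f-f_K\|^2\le CR.\tag{9}$$

*Part III: the plug-in.* Apply Lemma 2 at $(f_K,g_K)$. Its coefficient $\varphi$ is deterministic and bounded, with $|\varphi_k-\varphi_l|\le C|u_k-u_l|^\beta$.

The uncorrected windows have total length at most $3/q$. They contribute at most $C\sqrt R/q\le CR$ to the mean absolute value of the linear term.

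On a corrected window $\widehat f$ is constant, and both $\varphi$ and $f_K$ oscillate by $O(\sqrt\omega)$. The window average of $\langle\varphi,\widehat f-f_K\rangle$ is therefore $\langle\varphi^{[j]},\widehat f-f^{[j]}\rangle+O(\omega)$, where $\varphi^{[j]}$ is the window average of $\varphi$.

By (8), up to an error of mean $O(R)$, only $(B/K)\sum_j\langle\varphi^{[j]},\Xi_j\rangle$ remains. This is $b/K$ times a sum of the type in Lemma 3, over at most $K/b$ blocks. Its mean absolute value is at most $C\{K^{-1/2}+a(b)\}$.

The same estimates hold for $\widehat g$, and (9) controls the quadratic remainder. This proves the result for the grid value. Lemma 2 also gives $|T(f,g)-T(f_K,g_K)|\le CK^{-\beta}\le CR$, which covers the continuous value. □

**Proof of Theorem 3.** Call $k$ *interior* if $1+Kh\le k\le K-Kh$. The other indices form a fraction $O(h)$ of the grid. At interior indices, symmetry of the kernel $\mathcal K$ makes the local linear weights equal to the normalized kernel weights

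$$\pi_{kl}\propto\mathcal K((u_l-u_k)/h).$$

They are nonnegative and $O(1/(Kh))$. Their row sums are one, and their column sums over interior rows are at most one. We treat small and large bandwidths separately, with a constant $C_*$ fixed in Part II.

*Part I: $h\le C_*K^{-1/(\beta+1)}$.* Take $f=g=\Gamma(t_0)$, so $T=1$. Let $Z_k=g_k$ and $Y_k=\Gamma(t_0(u_k)+\lambda\epsilon_k/4)$, with independent fair signs $\epsilon_k$.

Replace the noninterior fitted values by the true ones. The resulting curves lie on the great circle, with angles $y+e$ and $y$. Here $y=t_0+O(h)$ is deterministic, and $e_k=\frac\lambda4\sum_l\pi_{kl}\epsilon_l$ at interior indices, with $e_k=0$ otherwise. Both centered norms exceed $\lambda/4$ for large $K$. By Lemma 2, the replacement changes the plug-in value by $O(h)$.

Let $P$ project orthogonally to the span of $1$ and $y$. For the modified curves,

$$1-\cos D\ge\tfrac12\sin^2D\ge c\|Pe\|^2.$$

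Each row has at most $2Kh+1$ nonzero weights, so $\mathbb E\|e\|^2\ge c/(Kh)$. The smoothing matrix is a contraction, so the projection of $e$ on any fixed unit vector has second moment $O(1/K)$. The risk is thus at least $c/(Kh)-C/K-Ch$. Since $\beta<1$, this is at least $cK^{-\beta/(\beta+1)}$ for large $K$.

*Part II: $h>C_*K^{-1/(\beta+1)}$.* Put $\ell=h/N$, where $N$ is a large constant, and $\eta=c_1\ell^\beta$. In the family of (2), take

$$\delta(u)=\eta\sin(2\pi u)\cos(2\pi u/\ell).$$

This is admissible for small $c_1$, and $h=o(\eta)$. Geometric summation in (2) gives $T=o(\eta)$, since $\ell\to0$ and $K\ell\to\infty$.

Independently for each $k$, let $Y_k$ be transverse noise at $f_k$ with probability $\{1+\cos(2\pi u_k/\ell)\}/2$, and let $Y_k=f_k$ otherwise. The mean Hessian along the circle is

$$\chi(u)=1-\theta-\theta\cos(2\pi u/\ell),\qquad\theta=(1-\chi_1)/2>0.$$

Write $\varepsilon=\eta^2+h+1/(Kh)$. Fix an interior $k$, and put $p=\Gamma(t_0(u_k))$, $e=\Gamma'(t_0(u_k))$ and $x=\widehat f_h(u_k)$. Whenever $\pi_{kl}>0$, we have $|f_l-p|=O(\eta)$. Lemma 1(c) gives $\mathbb E|x-p|^2=O(\varepsilon)$. Applying Lemma 1(b) at $x$ and at each $f_l$ gives

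$$\sum_l\pi_{kl}H(p,Y_l)\Pi_px=\sum_l\pi_{kl}\{H(p,Y_l)\Pi_pf_l+\Pi_p\xi_l\}+O(|x-p|^2+\eta^2).$$

The vectors $H(p,Y_l)e$ are independent and bounded, with means $\chi(u_l)e+O(\eta)$. Their weighted average has variance $O(1/(Kh))$. Also, $\langle e,f_l\rangle=\delta(u_l)+O(\varepsilon)$. Taking inner products with $e$, then expectations, and using Cauchy–Schwarz yields

$$\mathbb E\langle e,x\rangle=\delta_k^*+O(\varepsilon),\qquad\delta_k^*=\frac{\sum_l\pi_{kl}\chi(u_l)\delta(u_l)}{\sum_l\pi_{kl}\chi(u_l)}.$$

The $e_2$ component of $\mathbb Ex$ vanishes by symmetry, and its $p$ component is $1-O(\varepsilon)$. Hence $\mathbb Ex=\Gamma(t_0(u_k)+\delta_k^*)+O(\varepsilon)$.

At interior indices we also have $\widehat g_h(u_k)=g_k+O(h)$. Set $\delta_k^*=0$ at the other indices. Lemma 2, applied at the grid versions of $(\Gamma(t_0),g)$, and (2) give

$$\mathbb ET(\widehat f_h,\widehat g_h)=\frac2{\lambda K}\sum_k\delta_k^*\sin(2\pi u_k)+O(\varepsilon).$$

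Let $\varepsilon_N=\max_{j=1,2}|\int\mathcal K(t)e^{2\pi ijNt}dt|$. By convergence of Riemann sums, the $\pi_{kl}$-averages of $\cos(2\pi ju_l/\ell)$, $j=1,2$, have modulus at most $\varepsilon_N+o(1)$, uniformly in interior $k$. Thus

$$\delta_k^*=-\frac{\eta\theta}{2(1-\theta)}\sin(2\pi u_k)+O(\eta\varepsilon_N)+o(\eta).$$

By the Riemann–Lebesgue lemma, $\varepsilon_N\to0$. Fixing $N$ large, the absolute bias is at least $ch^\beta-C/(Kh)$. For large $C_*$, this is at least $ch^\beta/2$.

For each large $K$, one of the two parts applies, which proves the theorem. □

**Proof of Corollary 1.** The functions $F$ and $\partial_u^2F$ are bounded, so $\partial_uF$ is bounded. Hence $G=F(\cdot,u)-F(\cdot,v)$ satisfies $|G|\le C|u-v|$. Its third derivatives along unit-speed geodesics in $U_{\rho'}$ are bounded.

A central difference with step $t=(\rho'-\rho)|u-v|^{1/3}$ gives

$$|\mathrm{grad}\,G(f(u))|\le C(|u-v|/t+t^2)\le C|u-v|^{2/3}.$$

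The gradient of $F(\cdot,u)$ vanishes at $f(u)$. Lemma 1(c) therefore shows that $f$ is $2/3$-Hölder, and the same holds for $g$. Theorem 2 with $\beta=2/3$ completes the proof. □
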